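\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{Which Analytic Panel Models Identify Effects for Movers under Time Homogeneity?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time homogeneity identifies mean and quantile derivative effects for stayers, whose regressors do not change. This paper determines which functional forms extend identification to movers. We consider real analytic structural functions, with finitely many regressors and unobservables whose joint density is locally bounded away from zero. Even when the structural function is known, time homogeneity can identify the average partial effect in a finite panel in only two cases: the unobservables enter through a scalar index, or the model is linear in finitely many random coefficients. Quantile effects can be identified only in the first case. These conditions are also sufficient, given enough periods for random coefficients and a condition on level sets for the index. For all other analytic functions, identification fails at every such distribution and every panel length. The negative results extend to location and scale time effects. Engel curve specifications illustrate the classification.
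\end{abstract}

\section{Identification Beyond Stayers}

When individuals choose $x$ knowing things that the econometrician does not, repeated observations may still reveal the effect of $x$ on $y$. Time homogeneity is a leading way to use them. It requires the unobservables to have the same distribution in each period, given the history of the regressors. Chernozhukov, Fern\'andez-Val, Hoderlein, Holzmann, and Newey (2015, henceforth CFHHN), building on Hoderlein and White (2012), showed that it identifies mean and quantile derivative effects for stayers, those with $X_1=X_2$. With continuously distributed regressors, stayers have probability zero. CFHHN (Section 2) left open whether effects of interest can be identified for everyone else, the movers.

Two restrictions on the structural function are known to help. One is linearity in finitely many random coefficients, as in Chamberlain (1992), Arellano and Bonhomme (2012), and Graham and Powell (2012). The other is monotonicity in a scalar unobservable, as in Athey and Imbens (2006) and Ishihara (2020). Some restriction is needed. For one regressor and two periods, Chernozhukov, Fern\'andez-Val, and Newey (2019) construct an observationally equivalent linear model whose average derivative for movers can differ from the true one. Their construction changes the structural function, so it does not say which functional forms would work. Chernozhukov, Deaner, Gao, Hausman, and Newey (2026) either assume linear random coefficients or let the number of periods grow. This leaves nonlinear models with a few unobservables in a panel of fixed length. One might hope that a known function of two unobservables, observed for ten periods, would be enough.

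In this paper we show that, among analytic models, the two known cases are the only ones. If the structural function is of neither kind, then the average partial effect is not identified for any number of periods. This is true of the population and of every group of positive probability defined by the regressors. Quantile effects for movers require the scalar case. With two periods, the only model outside the scalar case that identifies a given period's average effect is the linear one with two random coefficients.

The negative results hold when the structural function is known, and so apply to any parametric or nonparametric class that contains it. They hold at every distribution with a density that is locally bounded away from zero. They do not cover discrete outcomes, or models that add restrictions on the disturbances, such as the conditional independence in Evdokimov (2010). They concern point identification and not the width of the identified set.

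The question is like the one Chamberlain (2010) answered for two-period binary choice, where the logit is the exceptional model. As in Bonhomme (2012), we use the fact that the distribution of the data is linear in that of the unobservables. This leads to a functional equation of the kind called an abelian relation in web geometry. From that subject we borrow Abel's method of differentiating the equation and the Bol--Chern method of counting its solutions; see Pereira and Pirio (2015). Our main work is to solve the equation when it involves a continuum of unknown functions and their derivatives.

Section 2 gives the model and the classification for mean effects. Section 3 treats quantile effects, Section 4 time effects, and Section 5 Engel curves. Proofs are in the Appendix.

\section{The Model and Mean Effects for Movers}

We observe the joint distribution of $\bY=(Y_1,\ldots,Y_T)$ and $\bX=(X_1,\ldots,X_T)$, where $Y_t$ is scalar and $X_t\in\mathbb{R}^d$. Let $A$ be a vector of individual effects, which may be absent, and $V_t$ a vector of disturbances. Write $U_t=(A,V_t)$ and $u=(a,v)$.

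\begin{ass}\label{a:model}
$Y_t=\phi(X_t,A,V_t)$ for $t=1,\ldots,T$. The function $\phi$ is real analytic on a product $\mathcal{X}\times\mathcal{A}\times\mathcal{V}$ of connected open subsets of Euclidean spaces, and $\partial_v\phi$ is not identically zero.
\end{ass}

\begin{ass}\label{a:hom}
The distribution of $(\bX,A,V_t)$ is the same for all $t$.
\end{ass}

\begin{ass}\label{a:dens}
$(\bX,A,V_1,\ldots,V_T)$ has a density on $\mathcal{X}^T\times\mathcal{A}\times\mathcal{V}^T$ that is bounded away from zero on compact sets. Also $E|Y_t|<\infty$ and $E\Vert\partial_x\phi(X_t,U_t)\Vert<\infty$ for all $t$.
\end{ass}

Assumption \ref{a:hom} is the time homogeneity condition of CFHHN. We treat $\phi$ as known, including which of its arguments are constant over time. A parameter is \emph{identified} if it has the same value under all distributions that satisfy Assumptions \ref{a:hom} and \ref{a:dens} and, with this $\phi$, generate the observed distribution of $(\bX,\bY)$.

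The mean effects we consider are the vectors
\begin{equation}\label{eq:theta}
\theta=E\Big[w(\bX)\sum_{t=1}^T\omega_t\,\partial_x\phi(X_t,U_t)\Big],\qquad \sum_{t=1}^T\omega_t=1,
\end{equation}
where the $\omega_t$ are constants and $w$ is bounded, measurable, and not almost everywhere zero. Taking $w=1$ gives the average partial effect, for one period or averaged over periods. Other choices of $w$ select groups of movers. We also consider the average structural function $E[\phi(x,U_t)]$.

Two classes of functions will matter. We call $\phi$ an \emph{index model} if the gradients $\partial_u\phi(x,u)$ and $\partial_u\phi(\tilde x,u)$ are linearly dependent for all $x,\tilde x,u$. Near a point where the gradient is nonzero, this means that $\phi(x,u)=G(x,\alpha(u))$ for a scalar function $\alpha$. We call $\phi$ a \emph{linear random coefficients} (LRC) model if, for some finite $m$,
\begin{equation}\label{eq:lrc}
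\phi(x,u)=b_0(x)+\sum_{j=1}^m b_j(x)\alpha_j(u).
\end{equation}
Equivalently, the functions $\phi(x,\cdot)$ span a finite-dimensional space. We always take $m$ to be minimal.

We first explain where identification could come from and then give a precise result. By time homogeneity, for any functions $g_t$,
\[
E\Big[\sum_t g_t(Y_t)\,\Big|\,\bX=\bx\Big]=E\Big[\sum_t g_t(\phi(x_t,U_1))\,\Big|\,\bX=\bx\Big].
\]
So the first-period effect for movers with history $\bx$ is identified if
\begin{equation}\label{eq:heur}
\partial_x\phi(x_1,u)=\sum_{t=1}^T g_t(\bx;\phi(x_t,u))\quad\text{for all }u.
\end{equation}
In an index model one nonlinear $g_t$ does this. In an LRC model several linear ones do. We show that a local form of (\ref{eq:heur}) is necessary for identification, and that no other $\phi$ satisfies it.

Call a smooth, compactly supported function $h(\bx,u)$ \emph{invisible} if $\int g(\phi(x_t,u))h(\bx,u)\,du=0$ for all $\bx$, all $t$, and all smooth $g$. Adding it to the density of $(\bX,U_t)$ leaves the distribution of $(\bX,Y_t)$ unchanged. The first lemma shows that the joint distribution over time can be left unchanged too, although $A$ is common to all periods.

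\begin{lemma}\label{l:embed}
Suppose that Assumptions \ref{a:model}--\ref{a:dens} hold. Every $(\bx,u)$ outside a closed null set has a neighborhood with the following property. If $h$ is invisible and supported there, and $|\varepsilon|$ is small, then some distribution satisfying Assumptions \ref{a:hom} and \ref{a:dens} generates the same distribution of $(\bX,\bY)$ and changes the density of $(\bX,U_t)$ by $\varepsilon h$ for every $t$.
\end{lemma}

Call a scalar analytic function $\psi(\bx,u)$ \emph{$T$-additive} if, for every $n$ and almost every $(\bx,u)$, there are polynomials $g_1,\ldots,g_T$ such that $\psi(\bx,\cdot)$ and $\sum_t g_t(\phi(x_t,\cdot))$ have the same Taylor polynomial of order $n$ at $u$. The $g_t$ may depend on $(n,\bx,u)$.

\begin{lemma}\label{l:oper}
Suppose that Assumption \ref{a:model} holds and $\psi$ is not $T$-additive. Near every $(\bx,u)$ outside a closed null set there is a linear differential operator $P$ in $u$, with coefficients analytic in $(\bx,u)$, such that $P\psi=1$ and $P[g(\phi(x_t,\cdot))]=0$ for all $t$ and all smooth $g$.
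\end{lemma}

If $P^*$ is the formal adjoint and $\chi$ is smooth with small support, then $h=P^*\chi$ is invisible, while $\int\psi h\,du=\int\chi\,du$. Thus only $T$-additive functions can have identified means. The next result is the core of the paper.

\begin{proposition}\label{p:main}
Suppose that Assumption \ref{a:model} holds and $\phi$ is not an index model. If, for some $T$, every component of $\partial_x\phi(x_1,u)$ is $T$-additive, then $\phi$ is an LRC model. If this holds for $T=2$, then $m=2$.
\end{proposition}

We use one more condition, only for positive statements about index models. It holds if $\phi$ has a positive derivative in one disturbance and ranges over $\mathbb{R}$ as that disturbance does, as in Assumption 3 of CFHHN.

\begin{ass}\label{a:level}
For each $x$, the function $\phi(x,\cdot)$ has a nowhere vanishing gradient and connected level sets.
\end{ass}

\begin{theorem}\label{t:mean}
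Suppose that Assumptions \ref{a:model}--\ref{a:dens} hold.
\begin{enumerate}
\item[(i)] If $\phi$ is neither an index model nor an LRC model then, whatever the value of $T$, no effect $\theta$ of the form (\ref{eq:theta}) is identified. Also $E[\phi(x,U_t)]$ is not identified for almost every $x$ at which it is finite.
\item[(ii)] All these parameters are identified if $\phi$ is an LRC model and $T\ge m$, or if $\phi$ is an index model and Assumption \ref{a:level} holds.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:two}
Suppose that Assumptions \ref{a:model}--\ref{a:dens} hold with $T=2$ and that $\phi$ is not an index model. Then $E[w(\bX)\partial_x\phi(X_1,U_1)]$ is identified if and only if $\phi(x,u)=b_0(x)+b_1(x)\alpha_1(u)+b_2(x)\alpha_2(u)$.
\end{corollary}

With more periods the condition $T\ge m$ is not necessary, because nonlinear functions of the outcomes can help. Let $\phi=\sum_{j=1}^{T-1}e^{jx}(v+ax)^j$ for positive $x,a,v$. Then $m=T(T+1)/2-1$. But $V_t+AX_t$ can be recovered from $(X_t,Y_t)$, and $E[(V_t+Ax)^j|\bX]$ is a polynomial in $x$ of degree less than $T$ that is observed at $T$ points. So $T$ periods suffice.

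It matters that the weights $\omega_t$ do not sum to zero. The function $\phi=a\tanh(ax+v)$, with $a>0$, is in neither class. Yet $\partial_x\phi=a^2-\phi^2$, so the first-period average effect minus the second-period one equals $E[Y_2^2-Y_1^2]$. Here the change in the effect is identified, while by Theorem \ref{t:mean} its level never is.

\section{Quantile Effects for Movers}

The quantile effect of CFHHN, without the restriction to stayers, is
\[
\beta(y,\bx)=E[\partial_x\phi(x_1,U_1)\mid Y_1=y,\ \bX=\bx].
\]
Under their regularity conditions, setting $y$ to the $\tau$th quantile of $Y_1$ given $\bX=\bx$ yields the derivative at $x_1$ of the conditional quantile structural function. This interpretation goes back to Hoderlein and Mammen (2007).

Identification of $\beta$ would give the conditional mean of $g(Y_1)\partial_x\phi(x_1,U_1)$ for every $g$. That requires infinitely many independent identities like (\ref{eq:heur}). Outside index models there are only finitely many, so even LRC models fail.

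\begin{theorem}\label{t:quant}
Suppose that Assumptions \ref{a:model}--\ref{a:dens} hold. If $\phi$ is not an index model then, whatever the value of $T$, almost every value of $(Y_1,\bX)$ has a neighborhood on which some observationally equivalent distribution changes $\beta$ almost everywhere. If $\phi$ is an index model and Assumption \ref{a:level} holds, then $\beta$ is identified.
\end{theorem}

The alternative densities in Theorems \ref{t:mean} and \ref{t:quant} differ from the true one by smooth functions with compact support. Smoothness in $\bx$, which CFHHN use to identify effects for stayers, is therefore of no help for movers.

\section{Time Effects}

Following CFHHN, suppose that we observe $\mu_t(X_t)+\sigma_t(X_t)\phi(X_t,U_t)$ in place of $Y_t$, where $\mu_t$ and $\sigma_t>0$ are continuously differentiable. The first-period marginal effect is
\[
\partial_x\mu_1(X_1)+\partial_x\sigma_1(X_1)\,\phi(X_1,U_1)+\sigma_1(X_1)\,\partial_x\phi(X_1,U_1).
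\]
The perturbations of Lemma \ref{l:embed} preserve the joint distribution of $\bX$ and all the $\phi(X_t,U_t)$. They therefore preserve the data and the contribution of the first two terms. In the third term the weight $w$ is multiplied by $\sigma_1(X_1)$, which is positive and bounded on the support of the perturbation. Hence the nonidentification results hold for the first-period mean and quantile effects, whenever these exist, even if the time effects are known.

\section{Engel Curve Specifications}

Let $Y_t$ be a budget share and $X_t$ log expenditure, as in the application of CFHHN, and maintain Assumptions \ref{a:model}--\ref{a:dens}.

For the linear curve $V_t+AX_t$, two periods identify the average slope. For the quadratic curve $V_t+A_1X_t+A_2X_t^2$, the average slope in a given period is identified with three periods and not with two. In neither model are quantile effects for movers identified, for any $T$.

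To keep shares in the unit interval one might use $\Lambda(V_t+AX_t)$, with $\Lambda$ the logistic function. This is not an index model. It is not LRC either, because its complex poles in $x$ move with $(a,v)$. So no finite panel identifies the average effect on the share, although the log odds follow a linear model.

Finally, let $Y_t=g(X_t-A)+V_t$ with $g$ known and analytic. This is a shape-invariant curve like that of Blundell, Chen, and Kristensen (2007), with an unobserved equivalence scale. It is an index model only if $g$ is affine. It is LRC exactly when the translates of $g$ span a finite-dimensional space, that is, when $g$ solves a homogeneous linear differential equation with constant coefficients. So the average slope is identified for some $T$ if and only if $g$ is a finite sum of polynomials times real or complex exponentials.

\appendix

\section{Proof of Lemma \ref{l:embed}}

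Choose a coordinate $e$ of $v$ with $\partial_e\phi\not\equiv0$, and a point where $\partial_e\phi(x_t,u)\ne0$ for all $t$. Near this point, for given $(\bx,a)$, we can replace $v_t$ by the coordinates $z_t=(v_{t,-e},y_t)$, where $y_t=\phi(x_t,a,v_t)$ and $v_{t,-e}$ omits $e$. Let $h_t(\bx,a,z_t)$ be the density of the signed measure $h\,du$ in these coordinates, and let $h_0(\bx,a)=\int h\,dv$. Let $\rho_t(z_t)$ be a smooth probability density with small support in the coordinate chart. Define
\[
H=\sum_{t}h_t(\bx,a,z_t)\prod_{s\ne t}\rho_s(z_s)-(T-1)\,h_0(\bx,a)\prod_s\rho_s(z_s).
\]
Integrating out all $z_s$ with $s\ne t$ leaves $h_t$. Integrating out $a$ and all $v_{s,-e}$ leaves zero, because invisibility gives $\int h_t\,da\,dv_{t,-e}=0$ and $\int h_0\,da=0$. In the original coordinates this signed measure has a smooth, compactly supported density. By Assumption \ref{a:dens}, adding a small multiple of it gives the required distribution. \qed

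\section{Proof of Lemma \ref{l:oper}}

Let $j_n\psi(\bx,u)$ be the column of all $u$-derivatives of $\psi$ of orders $0$ to $n$. Let $M_n(\bx,u)$ have the columns $j_n[\phi(x_t,\cdot)^i]$, for $t\le T$ and $0\le i\le n$. Its column space contains $j_n[g(\phi(x_t,\cdot))]$ for every smooth $g$. By analyticity, $M_n$ and $[M_n,j_n\psi]$ have their maximal ranks outside a closed null set. So $\psi$ is $T$-additive exactly when these maximal ranks agree for all $n$. If they differ for some $n$, then locally outside that set Cramer's rule gives an analytic row vector $\lambda$ with $\lambda M_n=0$ and $\lambda j_n\psi=1$. Take $P=\lambda j_n$. \qed

\section{Proof of Proposition \ref{p:main}}

We first turn additivity into an exact identity that remains valid when regressor values coincide. Letting all but one of them coincide gives identities in two regressor values. Lemma \ref{l:rank} shows that these have finite rank. The last step transfers this property to $\phi$.

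We may take $T\ge2$. ``Generic'' means outside a countable union of proper analytic subsets. A bound on the dimension of the span of the $\phi(x,\cdot)$, with or without the constants, amounts to the vanishing of analytic determinants. It is therefore enough to prove it locally.

\subsection{Reduction to one regressor}

Take an open box in $\mathcal{X}$. Choose $\xi_1,\ldots,\xi_T$ in it so that, for some $u$, every $M_n$ has maximal rank at $(\xi_1,\ldots,\xi_T,u)$. Extend these points to a dense sequence in the box. The box is analytically equivalent to $\mathbb{R}^d$, and entire functions interpolate arbitrary values at the integers. So there is an analytic curve $\gamma$ in the box with $\gamma(i)=\xi_i$ for all $i$.

By density, $\phi(\gamma(\cdot),\cdot)$ is not an index model, and the conclusion for it implies the conclusion for $\phi$. Along the curve $M_n$ has maximal rank almost everywhere. At those points its column space contains $j_n$ of each component of $\partial_x\phi(x_1,\cdot)$. By the chain rule, $\phi(\gamma(\cdot),\cdot)$ satisfies the hypothesis.

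We thus assume $d=1$ and write $\phi'=\partial_x\phi$. If $d_u\phi\wedge d_u\phi'$ vanished identically, the direction of $\partial_u\phi$ would be locally constant in $x$, and $\phi$ would be an index model. So we can work near a point where
\begin{equation}\label{eq:nd}
d_u\phi\wedge d_u\phi'\ne0.
\end{equation}
Extend $\phi$ holomorphically to complex arguments near that point.

\subsection{An exact identity}

We claim that there are discs $\Delta,\Delta'$, a ball $B$ with $\phi(\Delta\times B)\subset\Delta'$, and holomorphic functions $c\not\equiv0$ on $\Delta^T$ and $g_t$ on $\Delta^T\times\Delta'$, such that each curve $y(\cdot)=\phi(\cdot,u)$, $u\in B$, satisfies
\begin{equation}\label{eq:R}
c(\bx)\,y'(x_1)+\sum_{t=1}^T g_t(\bx;y(x_t))=0.
\end{equation}

By Fubini's theorem, choose the base point, say $(x,u)=(0,0)$, so that the Taylor approximations in the definition of additivity exist at $u=0$ for all $n$ and almost all real $\bx$. By (\ref{eq:nd}), take $\phi(0,u)$ and $\phi'(0,u)$, centered, as the coordinates $u_1$ and $u_2$. After an $x$-dependent change of the outcome coordinate, $\phi$ becomes $\hat\phi$ with $\hat\phi(x,u)=y$ on the line $u=(y,0,\ldots,0)$. On that line $\partial_{u_2}\hat\phi=x+O(x^2)$.

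The divided difference
\[
L_\bx[f]=\sum_t\frac{f(x_t)}{\prod_{s\ne t}(x_t-x_s)}=\frac1{2\pi i}\oint\frac{f(\xi)\,d\xi}{\prod_t(\xi-x_t)}
\]
is holomorphic in $\bx$ near $0$. For distinct $x_t$, Lagrange interpolation writes any sum of functions of the $\phi(x_t,u)$ as $L_\bx[\sum_{i<T}\xi^iG_i(\hat\phi(\xi,u))]$. Consider the equation
\begin{equation}\label{eq:dd}
\phi'(x_1,u)=L_\bx\Big[\sum_{i=0}^{T-1}\xi^iG_i(\hat\phi(\xi,u))\Big].
\end{equation}
Apply $\partial_{u_1}^{T-1-j}\partial_{u_2}^j$ for $j=0,\ldots,T-1$ and restrict to the line. This gives a linear system of ordinary differential equations in $y$, in which $G_i^{(T-1)}$ has coefficient $L_\bx[\xi^i(\partial_{u_2}\hat\phi)^j]$. At $\bx=0$ this coefficient is $1$ if $i+j=T-1$ and $0$ if $i+j>T-1$. The leading matrix is therefore invertible near $\bx=0$. The solutions are holomorphic in $(\bx,y)$ on a fixed polydisc, and affine in the vector $\kappa$ of initial values.

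Polynomials that satisfy (\ref{eq:dd}) through order $n\ge T$ at $u=0$ agree through order $n$ with the solution of this system that has the same initial values. Now insert the general solution in (\ref{eq:dd}) and equate Taylor coefficients in $u$. We get countably many linear equations in $\kappa$, with coefficients holomorphic in $\bx$. Every finite subsystem is solvable for almost all real $\bx$. Comparing ranks, it is solvable over the field of meromorphic functions of $\bx$. There are finitely many unknowns, so the whole system is solvable over that field. Clearing denominators gives (\ref{eq:R}).

\subsection{Two periods}

Let $T=2$. For generic $\bx$ the values $y_t=\phi(x_t,u)$ vary independently with $u$. Using (\ref{eq:R}) for both orderings of the periods gives
\[
y'(x_1)=g(y_1)+k(y_2),\qquad y'(x_2)=\tilde g(y_2)+\tilde k(y_1),
\]
where all four functions depend on $\bx$. By (\ref{eq:nd}), $k$ and $\tilde k$ are not constant. Differentiate the first equation in $x_2$:
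\[
0=\partial_{x_2}g(y_1)+\partial_{x_2}k(y_2)+k_y(y_2)\,[\tilde g(y_2)+\tilde k(y_1)].
\]
The mixed derivative in $(y_1,y_2)$ shows that $k$ is affine. The second derivative in $y_2$ then shows that $\tilde g$ is affine, and by symmetry so is $g$. With $x_2$ fixed, $y(\cdot)$ thus solves a linear first-order equation whose forcing term is affine in $y(x_2)$. This gives (\ref{eq:lrc}) with $m\le2$. A model with $m\le1$ is an index model, so $m=2$.

\subsection{Identities in two regressor values}

Return to general $T$. Let $D$ be the total derivative in a regressor value $s$. Leibniz's rule gives
\begin{equation}\label{eq:L}
D^nk(s;y(s))=\sum_{i=0}^n\binom ni\,\partial_\xi^{\,n-i}\big[(\partial_s^ik)(s;y(\xi))\big]_{\xi=s}.
\end{equation}
This relation is triangular. So, conversely, any $\partial_\xi^n[k(s;y(\xi))]_{\xi=s}$ is a sum of total derivatives of orders $0$ to $n$.

By (\ref{eq:nd}), some $g_t$ with $t\ge2$ depends on $y$. Put $x=x_t$, differentiate (\ref{eq:R}) in the other regressor values, and set them all equal to $s$. For some choice of derivative the term from $g_t$ still depends on $y$. We obtain
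\begin{equation}\label{eq:P}
Z(x,s;y(x))=\sum_{j=0}^r D^jk_j(x,s;y(s)),
\end{equation}
with $Z_y\not\equiv0$. Doing the same with $x=x_1$ gives
\begin{equation}\label{eq:Q}
c_0(x,s)\,y'(x)+G(x,s;y(x))=\sum_{j=0}^rD^jl_j(x,s;y(s)),
\end{equation}
with $c_0\not\equiv0$, after increasing $r$ if needed. All coefficient functions are holomorphic on $\Delta^2\times\Delta'$.

Write $Z=Z_0(x,s)+(x-s)^iZ_1(x,s;y)$ with $\partial_yZ_1(s,s;y)\not\equiv0$. Move and shrink the domains so that this derivative has no zeros. Fix $n>\max(r,2)$ and differentiate (\ref{eq:P}) $i+n$ times in $x$ at $x=s$. All our curves then satisfy
\begin{equation}\label{eq:E}
y^{(n)}=Q(s,y,y',\ldots,y^{(n-1)}).
\end{equation}
Here $Q$ is a polynomial in the derivatives, with coefficients holomorphic in $(s,y)$. It has weight at most $n$ when $y^{(j)}$ is given weight $j$.

Say that $k(x,s;y)$ has \emph{finite rank} if, for each $s$, the functions $k(x,s;\cdot)$ span a space of dimension at most some fixed $N$. This is a condition on determinants, so it can be checked locally. By Cramer's rule it means that $k=\sum_{i\le N}\alpha_i(x,s)\beta_i(s,y)$ near generic $s$, with holomorphic factors. Finite rank is preserved by sums, products, derivatives, and $s$-dependent changes of the coordinate $y$. It also passes from the right side to the solution of a monic linear differential equation in $y$ whose coefficients do not depend on $x$.

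\begin{lemma}\label{l:rank}
In any identity of the form (\ref{eq:P}) that holds for all the curves $\phi(\cdot,u)$, whether or not $Z$ depends on $y$, every $k_j$ has finite rank.
\end{lemma}

To prove this, let $\mathcal{M}$ be the fraction field of the holomorphic functions on $\Delta\times\Delta'$. Regard its elements as functions of $(s,u)$ by setting $y=\phi(s,u)$. Let $\delta$ be the transcendence degree over $\mathcal{M}$ of the field generated by $\phi',\ldots,\phi^{(n-1)}$. By (\ref{eq:nd}), $\delta\ge1$. We suppose that some $k_j$ does not have finite rank, and obtain a contradiction separately for $\delta\ge2$ and $\delta=1$.

\subsection{Proof of Lemma \ref{l:rank} when $\delta\ge2$}

\emph{Enlarging the family.} Choose a transcendence basis $q$ among $\phi',\ldots,\phi^{(n-1)}$. Apply the implicit function theorem, at a generic point, to the minimal polynomial of a primitive element over $\mathcal{M}(q)$. It expresses the other derivatives as holomorphic functions of freely varying $(s,y,q)$. These functions obey every polynomial relation over $\mathcal{M}$ that holds for the original family.

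Fix $s=s_0$ and use them as initial values in (\ref{eq:E}). After (\ref{eq:E}) is used to eliminate higher derivatives, each Taylor coefficient of (\ref{eq:P}) at $(s_0,s_0)$ is such a polynomial relation. So (\ref{eq:P}) holds for this new family, which has $\delta+1\ge3$ parameters. In this subsection, call it $\phi(\xi,u)$. Subtract a function of $\xi$ so that $\phi(\xi,0)=0$. The parameters are initial values, so the functions $\partial_{u_i}\phi(\cdot,0)$ are linearly independent.

Fix a large $M$ and generic $x_1,x_2,x_3$ near $s_0$. Let $\mathcal{R}$ be the space of tuples of holomorphic germs $\kappa_{ti}$, vanishing at zero, such that
\begin{equation}\label{eq:rel}
\sum_{t=1}^3\sum_{i=0}^{M-1}\partial_\xi^i\big[\kappa_{ti}(\phi(\xi,u))\big]_{\xi=x_t}=0\quad\text{for all small }u.
\end{equation}
We bound $\dim\mathcal{R}$ from both sides, using the following fact. Vanishing to order $M$ at several generic points imposes independent conditions on a space of holomorphic functions of one variable, until the space is exhausted. This follows by adding one point at a time, since linearly independent functions have a nonzero Wronskian.

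\emph{Upper bound.} Let $E_e$ be the span of the monomials of degree $e$ in the $\partial_{u_i}\phi(\cdot,0)$. Choose $f_1,f_2,f_3\in E_1$ with strictly increasing orders of vanishing at a point. The products $f_1^{e-i}f_2^i$ and $f_2^{e-i}f_3^i$ have $2e+1$ different orders, so $\dim E_e\ge2e+1$.

Suppose that all $\kappa_{ti}$ vanish to order at least $e$. The terms of degree $e$ in (\ref{eq:rel}) show that their $3M$ coefficients of $y^e$ define a combination of derivative evaluations that annihilates $E_e$. Such combinations form a space of dimension at most $\max(3M-2e-1,0)$. Summing over $e\ge1$ gives $\dim\mathcal{R}\le9M^2/4$.

\emph{Lower bound.} Let $j$ be the largest index for which $k_j$ does not have finite rank. Let $\lambda$ be a combination of the $2M$ functionals $\partial_x^i|_{x=x_t}$, for $i<M$ and $t=1,2$. By the fact above, $\lambda k_j(\cdot,x_3;y)$ is nonconstant in $y$ unless $\lambda=0$. Require $\lambda$ to annihilate $\partial_s^ik_{j'}(\cdot,x_3;y)$ for all $y$, all $j'>j$, and all $i\le r$. By finite rank these are at most $C$ linear conditions, with $C$ independent of $M$.

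Apply $\lambda$ and $D^l$ to (\ref{eq:P}), where $0\le l<M-r$, and set $s=x_3$. By (\ref{eq:L}), after dropping constants, we get an element of $\mathcal{R}$. Its last nonzero entry at $x_3$ is $\kappa_{3,j+l}$, which equals $\lambda k_j$ up to sign and a constant. This yields at least $(2M-C)(M-r)$ elements whose entries at $x_3$ are linearly independent. The same construction with $x=x_1$ and $s=x_2$ yields at least $(M-C)(M-r)$ independent elements whose entries at $x_3$ are zero. So $\dim\mathcal{R}\ge(3M-2C)(M-r)$. For large $M$ this contradicts the upper bound.

\subsection{Proof of Lemma \ref{l:rank} when $\delta=1$}

\emph{Expansion at large slopes.} Near a generic point our curves now solve $y''=F(s,y,p)$, where $p=y'$ and $F$ is algebraic over $\mathcal{M}(p)$. By (\ref{eq:nd}) their initial values fill an open set. On functions of $(s,y,p)$ we have $D=\partial_s+p\,\partial_y+F\partial_p$.

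For $(s,y)$ near a generic value, the leading coefficient and discriminant of the equation for $F$ vanish at finitely many $p$, all in a fixed bounded set. Continue $F$ along a path to large $p$ that avoids these values. By Puiseux's theorem it becomes a convergent Laurent series in $p^{-1/N}$ for some $N$, with finitely many positive powers of $p$ and with coefficients holomorphic in $(s,y)$. Differential identities for $F$, such as (\ref{eq:E}), persist.

Suppose that $F$ had leading power $p^\kappa$ with $\kappa>2$. By induction $y^{(j)}=D^{j-1}p$ would have degree exactly $j(\kappa-1)-(\kappa-2)$ in $p$. Every monomial in $Q$ would then have smaller degree than $y^{(n)}$, contradicting (\ref{eq:E}). So $F=F_2(s,y)p^2+o(p^2)$. Change the outcome coordinate to $\rho(s,y)$, where $\rho_{yy}+F_2\rho_y=0$ and $\rho_y\ne0$. Keep the names $y,p,F$ for the new variables. Then $F=o(p^2)$, so for any $h(s,y)$,
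\begin{equation}\label{eq:D}
D(hp^\mu)=h_y\,p^{\mu+1}+\text{lower powers of }p.
\end{equation}

\emph{The leading term.} Expand the right side of (\ref{eq:P}) as
\[
z(x;s,y,p)=\sum_\mu h_\mu(x,s;y)\,p^\mu.
\]
By (\ref{eq:D}), for $0\le j\le r$, the coefficient $h_j$ is $\partial_y^jk_j$ plus a linear differential expression in $k_{j+1},\ldots,k_r$ with coefficients free of $x$. If all $h_\mu$ had finite rank, downward induction would show that all $k_j$ do. So some $h_\mu$ does not have finite rank.

For fixed $(x,s)$, both $z$ and $Dz$ are functions of $y(x)$, by (\ref{eq:P}). Hence
\begin{equation}\label{eq:J}
z_y\,(Dz)_p-z_p\,(Dz)_y=0,
\end{equation}
and this identity persists at large $p$. Let $hp^\nu$ be the leading term of $z$. If $\nu=0$, then (\ref{eq:J}) gives $h_y=0$, and we subtract $h(x,s)$ from $z$ and $Z$. So we can assume $\nu\ne0$. The coefficient of $p^{2\nu}$ in (\ref{eq:J}) gives $(\nu+1)h_y^2=\nu hh_{yy}$. Thus $h^{-1/\nu}$ is locally affine in $y$.

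For $\mu<\nu$, the coefficient of $p^{\nu+\mu}$ in (\ref{eq:J}) gives
\[
-\nu h\,\partial_y^2h_\mu+(\nu+\mu+2)h_y\,\partial_yh_\mu-\mu h_{yy}h_\mu=S_\mu.
\]
Here $S_\mu$ is a polynomial in the $h_{\mu'}$ with $\mu'>\mu$ and their derivatives, with coefficients free of $x$. If $h_y/h$ did not depend on $x$, then $h$ and $1/h$ would have finite rank. Dividing by $h$ and using induction, so would every $h_\mu$. Therefore, on some open set,
\begin{equation}\label{eq:lead}
h=C(x,s)\,(y-\eta(x,s))^{-\nu},\qquad C\ne0,\quad\partial_x\eta\ne0.
\end{equation}

\emph{The contradiction.} We compare exponents at large $p$, much as Mar\'in, Pereira, and Pirio (2006) do for webs with a symmetry. Fix a generic $s$ and put $x_1=s$. Choose $x_2,\ldots,x_T$ so that (\ref{eq:lead}) applies, $c(\bx)\ne0$, and the numbers $\eta_t=\eta(x_t,s)$ are distinct. Put $\lambda_t(y,p)=\nu^{-1}\log z(x_t;s,y,p)$. Near a generic point of the original region $y(x_t)$ is a function of $\lambda_t$, so (\ref{eq:R}) takes the form
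\begin{equation}\label{eq:V}
b(y)\,p+\tilde b(y)=\sum_{t=2}^T\gamma_t(\lambda_t(y,p)).
\end{equation}
The function $b$ is the derivative of the old outcome coordinate with respect to the new one. It is nonzero and does not depend on $x_2,\ldots,x_T$. At large $p$,
\begin{equation}\label{eq:lam}
\lambda_t=\log p-\log(y-\eta_t)+\text{constant}+O(p^{-1/N}),
\end{equation}
where the remainder is a convergent power series in $p^{-1/N}$.

Let $\vartheta=p\,\partial_p$. Apply $\vartheta^{T-1-i}\partial_y^i$ to (\ref{eq:V}) for $i=0,\ldots,T-2$. This removes $\tilde b$. The highest derivatives $\gamma_t^{(T-1)}$ appear with the matrix $[(\vartheta\lambda_t)^{T-1-i}(\partial_y\lambda_t)^i]$. By (\ref{eq:lam}) it converges to an invertible Vandermonde matrix as $p\to\infty$. Fix $y=y_0$. The vector $W(p)$ consisting of $p$ and the $\gamma_t^{(i)}(\lambda_t(y_0,p))$, for $0\le i\le T-2$, therefore solves a linear system $\vartheta W=\Omega(p)W$. The matrix $\Omega$ is meromorphic along our path, and at large $p$ it is a convergent power series in $p^{-1/N}$.

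Perturb the path to avoid the poles of $\Omega$ and the zeros of each $z(x_t;s,y_0,\cdot)$ and $\vartheta\lambda_t$. Then $W$, and with it each $\gamma_t$, continues along the path, and (\ref{eq:V}) persists for $y$ near $y_0$. By Fuchs's theorem (Coddington and Levinson 1955, Chapter 4), solutions of such a system are finite sums of terms $p^\kappa(\log p)^j$ times convergent power series in $p^{-1/N}$. Inverting (\ref{eq:lam}), each $\gamma_t(\lambda)$ is a finite sum of terms $e^{\kappa\lambda}\lambda^j$ times convergent power series in $e^{-\lambda/N}$.

Among all monomials $e^{\kappa\lambda}\lambda^j$ that occur in some $\gamma_t$, choose $\kappa$ with the largest real part, and then the largest $j$ for this $\kappa$. The left side of (\ref{eq:V}) grows like $p$, so $\operatorname{Re}\kappa\ge1$. The coefficient of $p^\kappa(\log p)^j$ on the right side is $\sum_tC_t(y-\eta_t)^{-\kappa}$, with constants $C_t$ not all zero. This function is nonzero, since its terms blow up at distinct points. Hence $\kappa=1$, $j=0$, and
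\[
b(y)=\sum_{t=2}^T\frac{C_t}{y-\eta_t}.
\]
Since $\partial_x\eta\ne0$, we can repeat the argument with other $x_2,\ldots,x_T$ that give a disjoint set of $\eta_t$. The nonzero function $b$ cannot have both representations. This proves Lemma \ref{l:rank}.

\subsection{Completion of the proof}

Apply $c_0D-\partial_sc_0$ to (\ref{eq:Q}). This removes $y'(x)$ and gives an identity of the form (\ref{eq:P}). Its coefficient of order $j+1$ is $c_0l_j$ plus a combination of $l_{j+1},\ldots,l_r$ with coefficients depending only on $(x,s)$. By Lemma \ref{l:rank} and downward induction, the $l_j$ have finite rank, as do the $k_j$.

Return to the original family and coordinates. Fix a generic $s$ and shrink to a region where $c_0\ne0$ and $Z_y\ne0$. Then (\ref{eq:P}) and (\ref{eq:Q}) give
\[
z:=Z(x,s;\phi)=\sum_{i=1}^Nb_i(x)\alpha_i(u),\qquad
f:=\phi'+\frac{G(x,s;\phi)}{c_0(x,s)}=\sum_{i=1}^N\tilde b_i(x)\alpha_i(u),
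\]
for some $N$ and holomorphic $b_i,\tilde b_i,\alpha_i$. Invert the first definition as $\phi=K(x,z)$. For a holomorphic function $\tilde K$ we then have
\begin{equation}\label{eq:f}
f=K_z(x,z)\,z'+\tilde K(x,z).
\end{equation}

\emph{Integrality.} Fix any $x_0$ in the region and a value $z_0$ of $z(x_0,\cdot)$. We show that $K(x_0,\cdot)$ satisfies a monic polynomial equation over $\C[z]$. Let $\Sigma\subset\C^N$ be the Zariski closure of $\{\alpha(u):z(x_0,u)=z_0\}$. For $\alpha\in\Sigma$, put $z_\alpha=\sum_i b_i\alpha_i$ and $f_\alpha=\sum_i\tilde b_i\alpha_i$. Then $z_\alpha(x_0)=z_0$. Also (\ref{eq:f}) holds for $(z_\alpha,f_\alpha)$ near $x_0$, because its Taylor coefficients there are polynomial in $\alpha$. By (\ref{eq:nd}), $z_\alpha'(x_0)$ takes infinitely many values on $\Sigma$. The image of a complex variety under a polynomial function is finite or cofinite. So there is a sequence in $\Sigma$ with $|z'_\alpha(x_0)|\to\infty$.

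We rescale in the manner of Zalcman (1975). The span of $1$, the $b_i$, and the $\tilde b_i$ has a basis $e_i(x)=(x-x_0)^{n_i}(1+O(x-x_0))$ with distinct $n_i$. As $\varepsilon\to0$,
\begin{equation}\label{eq:basis}
\varepsilon^{-n_i}e_i(x_0+\varepsilon\sigma)\to\sigma^{n_i}
\end{equation}
locally uniformly in $\sigma$. Write $z_\alpha-z_0=\sum_{n_i\ge1}\zeta_ie_i$, and choose $\varepsilon>0$ with $\max_i|\zeta_i|\varepsilon^{n_i}=1$. Along our sequence $\varepsilon\to0$. Along a subsequence, $z_\alpha(x_0+\varepsilon\sigma)$ converges to a nonconstant polynomial $\pi(\sigma)$ with $\pi(0)=z_0$.

By (\ref{eq:f}), on a small disc $\varepsilon f_\alpha(x_0+\varepsilon\sigma)$ converges to $K_z(x_0,\pi(\sigma))\pi'(\sigma)$. By (\ref{eq:basis}) this limit is a polynomial. So $K(x_0,\pi(\sigma))$ is a polynomial in $\sigma$. Since $\C[\sigma]$ is integral over $\C[\pi]$, the claim follows. In particular $\phi(x_0,\cdot)$ is integral over the ring $R=\C[\alpha_1,\ldots,\alpha_N]$ of functions of $u$.

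\emph{A common field.} With $x_0$ fixed, the field $\C(z,K_z)$ is algebraic over $\C(z)$, so it is closed under $\partial_z$. Let $K$ have degree $e$ over it. The trace commutes with $\partial_z$, so $K-\operatorname{Tr}(K)/e$ has derivative zero and is constant. Hence $K\in\C(z,K_z)$.

By (\ref{eq:f}), $d_uf\wedge d_uz=K_z\,d_uz'\wedge d_uz$, and $d_uz'\wedge d_uz\ne0$ by (\ref{eq:nd}). So $K_z$, and therefore $\phi(x_0,\cdot)$, lies in the field $\mathbb{K}$ generated over $\C$ by the $\alpha_i$ and their first partial derivatives. Neither $R$ nor $\mathbb{K}$ depends on $x_0$.

\emph{Finite dimension.} Since $\mathbb{K}$ is finitely generated, its elements that are algebraic over $R$ form a finite extension of the fraction field of $R$. By Noether's theorem, the integral closure of a finitely generated domain over $\C$ in such an extension is a finite module (Eisenbud 1995, Corollary 13.13). It therefore has at most countable dimension over $\C$. It contains every $\phi(x_0,\cdot)$, so uncountably many of these functions lie in one finite-dimensional space. By the identity theorem all of them do. \qed

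\section{Proof of Theorem \ref{t:mean} and Corollary \ref{c:two}}

(i) Suppose that every component of $\sum_t\omega_t\partial_x\phi(x_t,u)$ were $T$-additive. Additivity is preserved by linear combinations and by permuting periods. Summing over cyclic permutations shows that $\sum_{t\le T}\partial_x\phi(x_t,u)$ is $T$-additive. With $T+1$ regressor values, each sum that omits one of them is then $(T+1)$-additive. A linear combination of these sums is $\partial_x\phi(x_1,u)$, contradicting Proposition \ref{p:main}.

So some component $\psi$ is not $T$-additive. Choose a point $(\bx,u)$ where Lemmas \ref{l:embed} and \ref{l:oper} both apply, with $\bx$ in the essential support of $w$. Choose a smooth $\chi$ supported near it with $\iint w\chi\,du\,d\bx\ne0$. The invisible function $h=P^*\chi$ gives observationally equivalent distributions. They change this component of $\theta$ by $\varepsilon\iint w\psi h=\varepsilon\iint w\chi\neq 0$.

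For the average structural function, suppose that $j_n\phi(x,\cdot)$ lay in the column space of $M_n(\bx,u)$ for every $n$ and almost every $(x,\bx,u)$. For almost every $(\bx,u)$ this would hold at all $x$, by continuity. Differentiating in $x$ and setting $x=x_1$ would contradict Proposition \ref{p:main}. So for some $n$ the inclusion fails on a set of positive measure, and by analyticity almost everywhere. Thus $\psi=\phi(x,u)$ is not $T$-additive for almost every $x$, and the same perturbation argument applies.

(ii) In a minimal representation (\ref{eq:lrc}), $b_1,\ldots,b_m$ are analytic and linearly independent. So the matrix $[b_j(x_t)]$ has rank $m$ for almost every $\bx$. Each $\alpha_j$ is then an affine combination of the $\phi(x_t,\cdot)$, and is conditionally integrable. The equations
\[
E[Y_t|\bX=\bx]=b_0(x_t)+\sum_jb_j(x_t)E[\alpha_j(U_1)|\bX=\bx]
\]
determine $E[\alpha_j(U_1)|\bX]$, and with it all the parameters.

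In an index model under Assumption \ref{a:level}, each level set of $\phi(x,\cdot)$ is a connected manifold along which every $\phi(\tilde x,\cdot)$ has derivative zero. So $\phi(\tilde x,U_t)$, for all $\tilde x$, is a known function of $(X_t,Y_t)$. The same is then true of $\partial_x\phi(X_t,U_t)$.

For the corollary, the perturbation in (i) shows that identification makes every component of $\partial_x\phi(x_1,u)$ $2$-additive. Proposition \ref{p:main} then gives $m=2$. The converse is (ii). \qed

\section{Proof of Theorem \ref{t:quant}}

The statement for index models follows from the preceding proof. Suppose that $\phi$ is not an index model, and write $\phi_t=\phi(x_t,\cdot)$. As in the derivation of (\ref{eq:nd}), some component $\psi$ of $\partial_x\phi(x_1,\cdot)$ has $d_u\psi\wedge d_u\phi_1\not\equiv0$. At a generic point the linear forms $\ell_t=d_u\phi_t$ are pairwise independent, and $\ell_0=d_u\psi$ is independent of $\ell_1$.

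We first show that some $\psi\phi_1^j$ is not $T$-additive. Suppose otherwise. Fix a generic point, center $\psi$ and the $\phi_t$ there, and let $n=T^2$. For each polynomial $g_0$ of degree less than $n$ there are polynomials $g_t$ of degree at most $n$, without constant terms, such that $\psi g_0(\phi_1)+\sum_tg_t(\phi_t)$ vanishes through order $n$. The space of such tuples has dimension at least $T^2$.

Assign order $e$ to the coefficient of $y^{e-1}$ in $g_0$ and to the coefficients of $y^e$ in the other $g_t$. If $e$ is the lowest order present in a tuple, its coefficients give a linear relation among $\ell_0\ell_1^{e-1},\ell_1^e,\ldots,\ell_T^e$. For $e\ge T$ these forms are independent, since on a generic plane their coefficients form a confluent Vandermonde matrix. A tuple is therefore determined by its $(T+1)(T-1)<T^2$ coefficients of order below $T$. This is a contradiction.

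Take $P$ from Lemma \ref{l:oper} for a function $\psi\phi_1^j$ that is not $T$-additive. For smooth $g$, write
\[
P[\psi g(\phi_1)]=\sum_{i=0}^ra_i(\bx,u)\,g^{(i)}(\phi_1),
\]
with analytic $a_i$ and $a_r\not\equiv0$. Almost every point $(\bx^0,u^0)$ lies in the domain of such an operator, has $a_r\ne0$ and $d_u\phi_1\ne0$, and is covered by Lemma \ref{l:embed}. Put $y_0=\phi(x_1^0,u^0)$. Let $\chi\ge0$ be smooth, positive at this point, and supported near it. Set $h=P^*[(\phi_1-y_0)^r\chi]$.

Let $q_i(y,\bx)$ be the smooth density of the image of $a_i\chi\,du$ under $\phi_1$. Integration by parts shows that the image of $\psi h\,du$ has density
\[
q(y,\bx)=\sum_{i=0}^r(-\partial_y)^i\big[(y-y_0)^rq_i(y,\bx)\big].
\]
Hence $q(y_0,\bx^0)=(-1)^rr!\,q_r(y_0,\bx^0)\ne0$. The perturbation of Lemma \ref{l:embed} leaves the density $f_{Y_1,\bX}$ unchanged. So it changes a component of $\beta$ by $\varepsilon q/f_{Y_1,\bX}$, which is nonzero almost everywhere near $(y_0,\bx^0)$. \qed

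\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79.
\item Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74.
\item Blundell, R., X. Chen, and D. Kristensen (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. \emph{Econometrica} 75.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78.
\item Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman, and W. Newey (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.
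\item Chernozhukov, V., I. Fern\'andez-Val, S. Hoderlein, H. Holzmann, and W. Newey (2015). Nonparametric identification in panels using quantiles. \emph{Journal of Econometrics} 188. arXiv:1312.4094.
\item Chernozhukov, V., I. Fern\'andez-Val, and W. Newey (2019). Nonseparable multinomial choice models in cross-section and panel data. \emph{Journal of Econometrics} 211.
\item Coddington, E. and N. Levinson (1955). \emph{Theory of Ordinary Differential Equations}. McGraw-Hill.
\item Eisenbud, D. (1995). \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer.
\item Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper.
\item Graham, B. and J. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80.
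\item Hoderlein, S. and E. Mammen (2007). Identification of marginal effects in nonseparable models without monotonicity. \emph{Econometrica} 75.
\item Hoderlein, S. and H. White (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. \emph{Journal of Econometrics} 168.
\item Ishihara, T. (2020). Identification and estimation of time-varying nonseparable panel data models without stayers. \emph{Journal of Econometrics} 215.
\item Mar\'in, D., J. V. Pereira, and L. Pirio (2006). On planar webs with infinitesimal automorphisms. arXiv:math/0605066.
\item Pereira, J. V. and L. Pirio (2015). \emph{An Invitation to Web Geometry}. Springer.
\item Zalcman, L. (1975). A heuristic principle in complex function theory. \emph{American Mathematical Monthly} 82.
\end{list}}

\end{document}
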